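# Ranking Pre-trained Models on Every Task: When Does LogME Offer a Free Lunch?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubs of pre-trained models (PTMs) are ranked by the logarithm of maximum evidence (LogME) on the premise that no model is best for all tasks. We ask whether LogME itself obeys this premise: can features chosen without seeing the labels win the ranking? The answer depends on the type of task. (1) In regression, one model scores at least as high as another on every task exactly when the second is a rescaled copy of the first with isotropic noise added. Moreover, two nonzero models with fewer features than examples either always tie, or each wins on an *absolute constant fraction* of all tasks, however close they are. (2) In classification with $C$ classes, an uninformative model can rank first on every task. For random labels and features of rank $n-q$ on $n$ examples, the largest probability of an infinite score equals the probability that $q$ draws fail to collect $C$ coupons. Up to this probability and an arbitrarily small remainder, no model exceeds chance level by more than $O(C/n)$, whatever its dimension or spectrum. Worst-case over-fitting of LogME therefore has a sharp threshold at $q=C\log C$.

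## 1 Introduction

Fine-tuning every PTM in a hub is expensive, so practitioners rely on transferability metrics computed from frozen features. LogME (You et al., 2021, 2022) is a standard choice. It fits a Bayesian linear model to the labels and reports the maximized evidence. You et al. (2022) argue that model selection should adapt to the task and that evidence resists over-fitting. They also prove that duplicating or zero-padding features leaves LogME unchanged, and conclude that no correction for dimensionality is needed.

These claims lead to a question about the ranking itself: *which comparisons does LogME settle before it sees the labels?* If a label-free modification could raise the score on every task, anyone contributing to a hub could exploit it.

This paper makes three contributions:

1. For regression, we determine all pairs of models that are ordered independently of the task. This gives the converse of the duplication and padding results.
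2. We show that for all other pairs, under a mild condition that holds whenever examples outnumber features, each model wins on a fraction of tasks bounded below by an absolute constant.
3. For classification, we find the exact worst-case probability of an infinite score on random labels. We prove that this one failure accounts for all worst-case over-fitting beyond order $C/n$.

Throughout, the $n\ge2$ inputs are fixed, and a PTM is identified with its feature matrix $F\in\mathbb R^{n\times D}$. Appendix A collects the notation.

Section 2 reviews related work, Section 3 sets up the problem, Section 4 presents the results, and Section 5 concludes.

## 2 Related Work

### 2.1 Reliability of transferability metrics

Ding et al. (2022) report low rank correlations for LogME with two to ten examples per class. Singh et al. (2025) find that a fixed ordering of models beats LogME on a common benchmark. Both findings are empirical. The closest theoretical results we know are the two invariances of You et al. (2022), which are sufficient conditions for a tie.

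No-free-lunch theorems (Wolpert, 1996) concern the average test error of learning rules. For fixed densities, normalization alone rules out dominance. This argument fails for LogME, because a maximized evidence is not normalized. Our characterization resembles the theorem of Blackwell (1953), with garbling restricted to isotropic noise.

### 2.2 Variance components

The model behind LogME is a linear mixed model with one variance component. Crainiceanu and Ruppert (2004) give the exact null law of its likelihood ratio for one kernel and Gaussian responses. Zhang et al. (2025) obtain uniformly valid tests by splitting Gaussian data. Dicker and Erdogdu (2017) allow sub-Gaussian data, with bounds that depend on the spectrum. We compare two arbitrary kernels, and we treat sparse binary responses uniformly over spectra and eigenvectors.

### 2.3 Discrete vectors in subspaces

The conditioning argument of Odlyzko (1988) bounds the probability that one random binary vector lies in a given subspace. We combine it with the compression technique of extremal set theory to get an exact bound for all classes of a random partition together. Our robust version separates localized vectors from spread ones, an idea from random matrix theory (Rudelson and Vershynin, 2008).

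## 3 Ranking Pre-Trained Models

### 3.1 The LogME score

Let $K_F=FF^T$, $r=\operatorname{rank}F$ and $q=n-r$. Integrating out the linear head gives

$$\mathcal L(F,y)=\frac1n\sup_{\alpha,\beta>0}\log\mathcal N\big(y\mid0,\ \beta^{-1}I+\alpha^{-1}K_F\big).$$

We call the matrices $uI+vK_F$ with $u,v>0$ the *covariances of $F$*. For one-hot labels $Y$ with columns $Y^{(1)},\dots,Y^{(C)}$, the score is $\mathcal L(F,Y)=\frac1C\sum_c\mathcal L(F,Y^{(c)})$.

Let $\Pi$ be the orthogonal projector onto $\ker K_F$. If $q\ge1$, then

$$\mathcal L(F,y)=+\infty\iff\Pi y=0.\tag{1}$$

Indeed, if $\Pi y=0$, fix $\alpha$ and let $\beta\to\infty$. Otherwise twice the log-evidence is at most $n\log\beta-\beta\|\Pi y\|^2$, which is bounded above. If $q=0$, the covariances have bounded condition number, so the score is finite for $y\ne0$.

### 3.2 How could a model win without seeing the labels?

**Noisy copies.** Call $G$ a *noisy copy* of $F$ if $K_G=uI+vK_F$ for some $u,v\ge0$. Every covariance of $G$ is then a limit of covariances of $F$, so $G$ never outranks $F$. Duplication and padding are examples with $u=0$.

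**Lookup models.** Call $F$ a *lookup model* if it vanishes on $q\ge1$ inputs, the *blank* ones, and its other rows are linearly independent. Such features need not carry any information about the inputs. By (1), their classification score is infinite exactly when some class contains no blank input.

## 4 Theoretical Analyses of the Ranking

### 4.1 Regression tasks

Rescaling $y$ shifts all scores equally, so we measure a set of tasks by the uniform distribution on the unit sphere.

**Theorem 1.**

(i) $\mathcal L(F,y)\ge\mathcal L(G,y)$ for all $y\neq0$ if and only if $G$ is a noisy copy of $F$.

(ii) There is an absolute constant $c_1>0$ with the following property. If neither model is a noisy copy of the other and $(\operatorname{tr}K_G)^2/\operatorname{tr}K_G^2\le n-1$, then

$$\mathbb P\big(\mathcal L(G,y)>\mathcal L(F,y)\big)\ge c_1.$$

The proof is in Appendix C. The trace ratio is at most $\operatorname{rank}G$, so the condition holds whenever $G$ has fewer than $n$ columns.

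A single winning task is often easy to find from (1). Part (ii) says much more, since $c_1$ does not depend on $n$, the feature dimensions, the spectra, or the distance between the models. The winning margin, however, can be small.

**Corollary 2 (feature rigidity).** Suppose that $F$ and $G$ have ranks strictly between $0$ and $n$. If $K_G$ is proportional to $K_F$, they tie on every task. Otherwise each ranks strictly above the other on at least a fraction $c_1$ of regression tasks.

For example, when $2\le r<n$, duplicating *one* nonzero feature raises the score on a constant fraction of tasks and lowers it on another. Duplicating *all* features changes nothing.

### 4.2 Classification tasks

Let the $n$ labels be independent and uniform over $C\ge2$ classes, so that no features can predict them. Chance level is the expected Gaussian log-density of a one-hot entry under its true mean and variance:

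$$\mathcal L_0=-\tfrac12\log\big(2\pi e\,(C-1)/C^2\big).$$

For $C=100$ this is $0.889$. For comparison, the Aircraft scores of the twelve ImageNet models in You et al. (2022) range from $0.930$ to $0.953$.

Let $\kappa(q,C)$ be the probability that $q$ uniform draws miss at least one class. The number of missed classes has mean $\mu=C(1-1/C)^q$, and its variance is at most $\mu$ by negative correlation. Hence

$$1-1/\mu\le\kappa(q,C)\le\mu.\tag{2}$$

**Theorem 3.** Let $1\le q<n$.

(i) Among all $F$ of rank $n-q$, the maximum of $\mathbb P(\mathcal L(F,Y)=+\infty)$ is $\kappa(q,C)$. Lookup models attain it.

(ii) There is an absolute constant $c_2$ such that, for every $F$ of rank $n-q$ and every $s\ge2$,

$$\mathbb P\Big(\mathcal L(F,Y)>\mathcal L_0+\frac{sC}{n}\Big)\le\kappa(q,C)+c_2\frac{\log s}{s}.$$

The proof is in Appendix D. In the worst case, exceeding chance by a large multiple of $C/n$ is thus hardly more likely than scoring infinity.

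**Corollary 4 (free lunch).** Let $n\ge C$. There is a model of rank $r$ that scores at least as high as every other model, on every labeling using all $C$ classes, if and only if $n-C<r<n$.

**Corollary 5 (sharp threshold).** Let $C\to\infty$, $s\to\infty$, and $n>q=C\log C+(a+o(1))C$ for a fixed real $a$. Then

$$\sup_{\operatorname{rank}F=n-q}\mathbb P\big(\mathcal L(F,Y)>\mathcal L_0+sC/n\big)\longrightarrow1-\exp(-e^{-a}).$$

The corollaries are proved in Appendix E.

### 4.3 Consequences for practice

**Dimensionality matters through $n-r$.** Take $C=100$ and $r=2048$. With $n=2200$, (2) shows that a lookup model scores infinity with probability above $0.95$. With $n=3048$, we have $\kappa<0.005$, and Theorem 3(ii) controls every model of that rank.

**MacKay's algorithm finds the divergence.** Take a lookup model with orthonormal nonzero rows, and the indicator $y$ of a nonempty class without blank inputs. The iteration for $t=\alpha/\beta$ in You et al. (2022, Theorem 1) becomes

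$$f(t)=\frac{rt^2}{q+nt}<\frac rn\,t.$$

From any initialization, $t\to0$, $\alpha\to r/\|y\|^2$, and the evidence diverges. Both hypotheses of their Theorem 2 hold here, but its proof of a positive fixed point implicitly assumes $\Pi y\ne0$. Exact degeneracy is not essential either: LogME is lower semicontinuous in $F$, so sufficiently close models have arbitrarily large scores.

**The scale $C/n$ cannot be improved.** Let $\theta_c$ be the size of class $c$ divided by $n/C$. Letting $\alpha\to\infty$ and using $\sum_c\theta_c=C$ gives, for every $F$,

$$\mathcal L(F,Y)-\mathcal L_0\ge\tfrac12\log(1-1/C)+\frac1{2C}\sum_c(\theta_c-1-\log\theta_c).$$

Suppose that $C\log C\ll n\ll C^2$. Then $\max_c|\theta_c-1|\to0$ in probability. Pearson's statistic $\frac nC\sum_c(\theta_c-1)^2$ has mean $C-1$ and variance at most $2C$. The right side is therefore $(1+o_{\mathbb P}(1))\,C/(4n)$.

## 5 Conclusions

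For regression, the only comparisons that LogME fixes in advance are those between a model and its noisy copies. For classification, maximizing the evidence separately for each one-hot column creates a free lunch, which disappears on random labels once the sample size exceeds the feature rank by about $C\log C$. These results concern the score itself and make no claim about fine-tuning accuracy. We have not optimized the constants, and the best value of $c_1$ remains open.

## References

- Z. D. Bai and J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.*, 1998.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- C. Crainiceanu and D. Ruppert. Likelihood ratio tests in linear mixed models with one variance component. *JRSS B*, 2004.
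- L. Dicker and M. Erdogdu. Flexible results for quadratic forms with applications to variance components estimation. *Ann. Statist.*, 2017.
- N. Ding, X. Chen, T. Levinboim, S. Changpinyo, and R. Soricut. PACTran: PAC-Bayesian metrics for estimating the transferability of pretrained models to classification tasks. *ECCV*, 2022.
- P. Erdős and A. Rényi. On a classical problem of probability theory. *Publ. Math. Inst. Hung. Acad. Sci.*, 1961.
- A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 1988.
- M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
- P. Singh, S. Hess, and J. Vanschoren. How NOT to benchmark your SITE metric. arXiv:2510.06448, 2025.
- D. Wolpert. The lack of a priori distinctions between learning algorithms. *Neural Comput.*, 1996.
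- K. You, Y. Liu, J. Wang, and M. Long. LogME: Practical assessment of pre-trained models for transfer learning. *ICML*, 2021.
- K. You, Y. Liu, Z. Zhang, J. Wang, M. I. Jordan, and M. Long. Ranking and tuning pre-trained models: A new paradigm for exploiting model hubs. *JMLR*, 2022.
- Y. Zhang, K. O. Ekvall, and A. Molstad. Universal inference for variance components. arXiv:2509.00255, 2025.

## Appendix A. Notation Table

| Notation | Meaning |
|---|---|
| $n,\ D,\ C$ | numbers of examples, features and classes |
| $K_F,\ r,\ q$ | Gram matrix, its rank, and $n-r$ |
| $\Pi$ | projector onto $\ker K_F$ |
| $\mathcal L,\ \mathcal L_0$ | LogME and chance level |
| $\kappa(q,C)$ | probability that $q$ draws miss a class |
| $\Vert\cdot\Vert$ | Euclidean norm for vectors, Frobenius norm for matrices |
| $\lesssim$ | inequality up to an absolute constant |
| $\varepsilon$ | the number $1/200$ |

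## Appendix B. A Deterministic Bound on the Evidence

The evidence need not be concave in its hyper-parameters. Both theorems use the following global bound.

Fix $\lambda_1\le\dots\le\lambda_N$ and $w\in[0,\infty)^N$, and put $\xi=w-\mathbf 1$. Call $b\in(0,\infty)^N$ *admissible* if $b=u\mathbf 1+v\lambda$ with $u\in\mathbb R$ and $v\ge0$. Let $d_i$ be $b_i-1$ clipped to $[-\frac12,\frac12]$, and set

$$J(b)=\sum_i\big[(1-1/b_i)w_i-\log b_i\big],\qquad H(b)=\int_0^{1/2}\sum_{i:\,b_i<t}(t-w_i)\,\frac{dt}{t^2}.$$

An *end segment* is an initial or final interval $S$ of $\{1,\dots,N\}$, possibly empty. Write $\xi(S)=\sum_{i\in S}\xi_i$. Let $U_k$ be the span of $\mathbf 1$ and $\lambda$ after their first $k$ and last $k$ coordinates are set to zero. Define

$$Z=\max_{S\text{ end segment}}\big(|\xi(S)|-\varepsilon|S|\big)\ge0,\qquad T_k=\max\{\langle\xi,f\rangle:f\in U_k,\ \|f\|_\infty\le1,\ \|f\|^2\le k\}.$$

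**Lemma 6.** For every admissible $b$ and every positive integer $k\ge4\|d\|^2$,

$$J(b)\le H(b)+2Z+\langle\xi,d\rangle-\|d\|^2/5,\tag{3}$$

$$\langle\xi,d\rangle\le T_k+3\varepsilon k+3Z.\tag{4}$$

**Proof.** The $i$-th summand of $J$ has derivative $(w_i-b_i)/b_i^2$, so

$$J(b)-J(\mathbf 1+d)=H(b)+\int_{3/2}^\infty\sum_{i:\,b_i>t}(w_i-t)\,\frac{dt}{t^2}.$$

The inner sum runs over an end segment $S$ and is at most $\xi(S)-|S|/2\le Z$. Thus the integral is at most $Z$.

With $f_i=d_i^2/(1+d_i)$, we have

$$J(\mathbf 1+d)=\langle\xi,d\rangle-\langle\xi,f\rangle-\sum_i\int_0^{d_i}\frac{t\,dt}{(1+t)^2}.$$

The last sum is at least $\frac29\|d\|^2$. Also $0\le f_i\le\min(\frac12,2d_i^2)$, and each set $\{i:f_i>t\}$ with $t>0$ is a union of two disjoint end segments. Integrating over $t\in(0,\frac12)$ gives $|\langle\xi,f\rangle|\le2\varepsilon\|d\|^2+Z$. This proves (3).

At most $4\|d\|^2\le k$ coordinates are clipped, and they lie at the two ends. Zeroing the first and last $k$ coordinates of $d$ therefore gives a vector allowed in the definition of $T_k$. The removed coordinates split into two end segments of length at most $k$. Since $d$ is monotone with values in $[-\frac12,\frac12]$, summation by parts bounds the contribution of each by $\frac32(\varepsilon k+Z)$. This proves (4). ∎

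## Appendix C. Proof of Theorem 1

We first show that many linear statistics can be prescribed at once, with a probability independent of $n$.

**Lemma 7.** Let $w_1,\dots,w_n$ be independent $\chi_1^2$ variables and $\xi=w-\mathbf 1$. Let $\delta_1,\delta_2,\dots>0$ satisfy $\sum_j\delta_j^{-4}<\infty$. Take any vectors with $\|f_j\|\le1$ and $\|\bar\xi\|\le\frac12$, and any probability vector $\pi$. Then the event

$$|\langle\xi-\bar\xi,f_j\rangle|\le\delta_j\ \text{ for all }j,\qquad\sum_i\pi_i\log w_i\ge-2$$

has probability bounded below by a positive number depending only on $(\delta_j)$.

**Proof.** Write $\langle\cdot,\cdot\rangle_L$ for the inner product restricted to an index set $L$, and let $\zeta\sim\mathcal N(0,2I)$. Šidák (1967) proved that $\mathbb P(|X_j|\le a_j\ \forall j)\ge\prod_j\mathbb P(|X_j|\le a_j)$ for centered jointly Gaussian $X_j$. Shifting a symmetric set by $\bar\xi$ retains at least a fraction $\exp(-\|\bar\xi\|^2/4)$ of its probability under $\zeta$. So, for every $L$,

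$$\mathbb P\big(|\langle\zeta-\bar\xi,f_j\rangle_L|\le\delta_j/4\ \ \forall j\big)\ge p_0:=e^{-1/16}\prod_j\mathbb P(|\zeta_1|\le\delta_j/4)>0.$$

Since $\mathbb E\langle\xi-\bar\xi,f_j\rangle_L^4\lesssim1$, there is an $m$, depending only on $(\delta_j)$, such that for every $L$

$$\mathbb P\big(|\langle\xi-\bar\xi,f_j\rangle_L|>\delta_j/2\text{ for some }j>m\big)\le p_0/4.$$

For $\gamma>0$, take $L=\{i:\pi_i+\sum_{j\le m}f_j(i)^2\le\gamma^2\}$. At most $(m+1)/\gamma^2$ indices lie outside $L$.

Fix a smooth $\varphi:\mathbb R^m\to[0,1]$ that equals $1$ on $\prod_j[-\delta_j/4,\delta_j/4]$ and vanishes outside $\prod_j[-\delta_j/2,\delta_j/2]$. The variables $\xi_i$ and $\zeta_i$ share their first two moments. Replacing them one at a time (Lindeberg's method) changes $\mathbb E\,\varphi\big((\langle\xi-\bar\xi,f_j\rangle_L)_{j\le m}\big)$ by at most

$$c_\varphi\sum_{i\in L}\Big(\sum_{j\le m}f_j(i)^2\Big)^{3/2}\le c_\varphi m\gamma.$$

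Moreover, $\mathbb E\log w_i>-\frac32$. By Chebyshev's inequality, $\sum_{i\in L}\pi_i(\log w_i+\frac32)\ge-\frac12$ except with probability $O(\gamma^2)$.

Choose $\gamma$ so that both errors are at most $p_0/4$. With probability at least $p_0/4$, this logarithmic bound holds and $|\langle\xi-\bar\xi,f_j\rangle_L|\le\delta_j/2$ for all $j$.

For every $i\notin L$, require in addition that

$$|\xi_i-\bar\xi_i|\le\min\Big\{\frac14,\ \frac{\gamma^2\min_j\delta_j}{2(m+1)}\Big\}.$$

This requirement is independent of the preceding event. Its probability is bounded below in terms of $(\delta_j)$, because the density of $\xi_i$ is bounded below on $[-\frac34,\frac34]$. It gives $\log w_i\ge\log\frac14>-\frac32$ outside $L$, and adds at most $\delta_j/2$ to the $j$-th statistic. ∎

**Proof of Theorem 1.** Sufficiency in (i) was shown in Section 3.2. Assume now that $G$ is not a noisy copy of $F$. In particular, $K_G$ is not a multiple of $I$.

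Let $A$ and $B$ be the traceless parts of $K_F$ and $K_G$, scaled to norm one. If $K_F$ is a multiple of $I$, put $A=-B$. Then $K_G$ is a positive multiple of $I+\rho B$, where $\rho>0$ and

$$\rho^2=n^2\operatorname{tr}K_G^2/(\operatorname{tr}K_G)^2-n.$$

The hypotheses of (ii) imply $A\ne B$ and $\rho\ge1$.

Choose coordinates in which $A=\operatorname{diag}(\lambda)$ with $\lambda$ nondecreasing. Comparing scores amounts to comparing the suprema of

$$J(\Sigma)=\|y\|^2-y^T\Sigma^{-1}y-\log\det\Sigma$$

over the covariances of the two models. With $w_i=y_i^2$, this extends the function $J$ of Appendix B. Each covariance of $F$ is $\operatorname{diag}(b)$ for an admissible $b$.

Suppose first that $A=B$. Then $K_G=vK_F-uI$ with $u,v>0$. The covariance $\Sigma^*=K_G+\frac u2I$ of $G$ lies outside the closed cone generated by $I$ and $K_F$. Take $y_i^2=\Sigma^*_{ii}$. On positive diagonal matrices, $J$ has compact superlevel sets and the unique maximizer $\Sigma^*$. Hence $G$ wins strictly.

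It remains to treat $A\neq B$. Let $y\sim\mathcal N(0,I)$. We show that $G$ wins with probability bounded below in terms of $\min(1,\rho)$ alone, which proves both parts.

Write $B=A\cos\theta+E\sin\theta$, where $0<\theta\le\pi$ and $I/\sqrt n,A,E$ are orthonormal symmetric matrices. Let $g$ be the diagonal of $E$, so that $\mathbf 1,\lambda,g$ are pairwise orthogonal. Put $\nu=\varepsilon/8$ and $\ell=120$. Fix $\eta>0$, depending only on $\min(1,\rho)$, with

$$\eta\le\nu/8,\qquad20\eta<\min(1,\rho)/2,\qquad20\eta(16\ell^2+4)<\nu/4.\tag{5}$$

**Step 1: prescribing the magnitudes.** Set $\bar\xi=\nu g+2\eta\lambda$ if $\theta\le\pi/2$, and $\bar\xi=\nu(g-\lambda)$ otherwise. Then $\|\bar\xi\|\le\varepsilon/4$. Define the probability vector $h$ by $h_i=(1/n+\lambda_i^2+(E^2)_{ii})/3$.

Apply Lemma 7 to the following vectors:

- $\mathbf 1/\sqrt n$, $\lambda$, $g$ and $h$, each with tolerance $\eta$;
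- for each $k\ge1$, the normalized indicators of the two end segments of length $k$ and an orthonormal basis of $U_k$, each with tolerance $\varepsilon\sqrt k/4$.

Pad with zero vectors so that there are four for each $k$. Take $\pi_i$ proportional to $\sum_{j\ne i}E_{ij}^2$, or arbitrary if $E$ is diagonal. We obtain an event determined by $w$, whose probability is bounded below in terms of $\eta$. Fix $w$ in this event.

**Step 2: locating the global maximum for $F$.** Each vector $f$ listed for $k$ satisfies $|\langle\xi,f\rangle|\le\varepsilon\sqrt k/2$. Thus $Z=0$ and $T_k\le\varepsilon k$. Since $Z=0$, also $H(b)\le0$ for all admissible $b$.

If $\|d\|\ge\frac12$, Lemma 6 with $k=\lceil4\|d\|^2\rceil\le8\|d\|^2$ gives $J(b)\le(32\varepsilon-\frac15)\|d\|^2<0$.

Otherwise nothing is clipped, and $d=a\mathbf 1/\sqrt n+s\lambda$ with $s\ge0$. Since $|\langle\xi,\mathbf 1/\sqrt n\rangle|\le\eta$ and $\langle\xi,\lambda\rangle\le3\eta$, (3) gives $J(b)\le4\eta\|d\|-\|d\|^2/5$.

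As $J(\mathbf 1)=0$, the maximum over admissible vectors is attained at some

$$\Sigma_A=(1+a/\sqrt n)I+sA,\qquad s\ge0,\quad\sqrt{a^2+s^2}\le20\eta.$$

**Step 3: choosing the signs.** Given $w$, the signs of the $y_i$ are independent and uniform. Let $X=\sum_{i\ne j}E_{ij}y_iy_j$ and $\omega=\sqrt{1-\|g\|^2}$. Conditionally on $w$, the mean of $X$ is zero, and Jensen's inequality gives

$$\mathbb EX^2=2\sum_{i\ne j}E_{ij}^2w_iw_j\ge2\omega^2\exp\Big(2\sum_i\pi_i\log w_i\Big)\ge2e^{-4}\omega^2.$$

A quadratic polynomial in uniform signs satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$ (Bonami, 1970). Hölder's inequality then gives $\mathbb EX_+=\frac12\mathbb E|X|\ge(\mathbb EX^2)^{1/2}/18$. By the Paley–Zygmund inequality, $X\ge\omega/200\ge\nu\omega^2$ with probability at least $1/1296$.

The quantity $\|y\|^2/n+\|Ay\|^2+\|Ey\|^2$ has conditional mean $3\langle w,h\rangle\le4$. It therefore exceeds $\ell^2$ with probability at most $1/3600$.

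Finally, $y^TEy=X+\langle\xi,g\rangle$ and $\langle\xi,g\rangle\ge\nu\|g\|^2-\eta$. So with conditional probability at least $1/2592$,

$$y^TEy\ge\nu-\eta,\qquad\|My\|\le\ell\|M\|\ \text{ for all }M\in\mathcal S:=\operatorname{span}(I,A,E).\tag{6}$$

**Step 4: moving from $F$ to $G$.** Assume (6). If $\theta\le\pi/2$, then $y^TAy\in[\eta,3\eta]$ and $1-\cos\theta\le\sin\theta$. If $\theta>\pi/2$, then $y^TAy\le-(\nu-\eta)$. Using $\|B-A\|\le\sin\theta+1-\cos\theta$, we find in both cases

$$y^TBy>0,\qquad y^T(B-A)y\ge\tfrac\nu4\|B-A\|.\tag{7}$$

If $s=0$, then $\Sigma_A$ is scalar, and (7) shows that $J$ increases in the direction $B$. A small step in this direction gives a covariance of $G$, so $G$ wins.

If $s>0$, then $\Sigma_B=(1+a/\sqrt n)I+sB$ is a covariance of $G$ by (5). Let $M,M'\in\mathcal S$, and let $\Sigma\in\mathcal S$ satisfy $\|\Sigma-I\|\le\frac12$. The identity $\Sigma^{-1}y=y-\Sigma^{-1}(\Sigma-I)y$ and (6) give $\|M\Sigma^{-1}y\|\le2\ell\|M\|$. Hence the second derivative

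$$J''(\Sigma)[M,M']=\operatorname{tr}(\Sigma^{-1}M\Sigma^{-1}M')-2y^T\Sigma^{-1}M\Sigma^{-1}M'\Sigma^{-1}y$$

is at most $(16\ell^2+4)\|M\|\|M'\|$ in absolute value.

The segment from $\Sigma_A$ to $\Sigma_B$ stays within $20\eta$ of $I$, and $J'(I)[B-A]=y^T(B-A)y$. By (5) and (7),

$$J(\Sigma_B)-J(\Sigma_A)\ge s\|B-A\|\big(\nu/4-20\eta(16\ell^2+4)\big)>0.\qquad∎$$

## Appendix D. Proof of Theorem 3

Put $\sigma^2=(C-1)/C^2\le\frac14$. For a column $y$ of $Y$, let $z=y/\sigma$ and $x=(y-\mathbf 1/C)/\sigma$. The $x_i$ are independent and identically distributed, with mean $0$, variance $1$, and $x_i^2\le C$.

**Lemma 8.** For every $\tau>0$,

$$\mathbb P\big(\min_c\|\Pi Y^{(c)}\|<\tau/2\big)\le\max\{\kappa(q,C),\ 3\tau C^{3/2}\}.$$

If $\tau\le n^{-1/2}$, the probability is at most $\kappa(q,C)$.

**Proof.** Suppose first that some unit vector $\psi\in\ker K_F$ has $\|\psi\|_\infty<\tau$. This is impossible when $\tau\le n^{-1/2}$. By the Berry–Esseen theorem, the distribution function of $\langle\psi,x\rangle$ is within $\sum_i\mathbb E|\psi_ix_i|^3\le\tau\sqrt C$ of the standard normal one. The event $\|\Pi y\|<\tau/2$ confines $\langle\psi,x\rangle$ to an interval of length $\tau/\sigma\le\tau\sqrt{2C}$, so its probability is at most $3\tau\sqrt C$. A union bound over the classes finishes this case.

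Otherwise, for $j=1,\dots,q$, choose a unit vector $\psi_j\in\ker K_F$ that vanishes at $i_1,\dots,i_{j-1}$, and then an index $i_j$ with $|\psi_j(i_j)|\ge\tau$. Let $S=\{i_1,\dots,i_q\}$.

Consider distinct binary vectors $y,y'$ that agree outside $S$, and the largest $j$ for which they differ at $i_j$. Then $\|\Pi(y-y')\|\ge|\langle\psi_j,y-y'\rangle|\ge\tau$.

Now condition on the labels outside $S$. By this separation, there are fixed sets $B_c\subseteq S$ such that $\|\Pi Y^{(c)}\|<\tau/2$ forces class $c$ to meet $S$ in exactly $B_c$. Call the latter event a *match* of class $c$.

We claim that deleting an element $i$ from all the $B_c$ cannot decrease the probability that some class matches. Condition on the labels in $S\setminus\{i\}$, and count the classes $c$ that meet $S\setminus\{i\}$ in exactly $B_c\setminus\{i\}$.

- If there are none, the probability is zero before and after deletion.
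- If there is one, it is $1/C$ or $1-1/C$ before, and $1-1/C$ after.
- If there are at least two, it is one after deletion.

This proves the claim. After all elements are deleted, every $B_c$ is empty, and the probability of a match is $\kappa(q,C)$. ∎

**Proof of Theorem 3.** Part (i) follows from (1), Lemma 8 with $\tau=n^{-1/2}$, and the description of lookup models in Section 3.2.

Part (ii) is trivial if $q<C$, since then $\kappa=1$. By (2) it is also trivial if $\mu>s$. Since $1-1/C\ge e^{-2/C}$, we may therefore assume

$$q\ge C,\qquad\log C\le\log s+2q/C.\tag{8}$$

Set $\tau=1/(sC^{3/2})$. For each column $y$, we will construct a random variable $R\ge0$ with $\mathbb ER\lesssim C\log s$ such that

$$2n\big(\mathcal L(F,y)-\mathcal L_0\big)\le n-\|x\|^2+R\quad\text{whenever }\|\Pi y\|\ge\tau/2.\tag{9}$$

This suffices. The average of $\|x\|^2$ over the $C$ columns is exactly $n$. By Lemma 8, (9) applies to all columns except with probability $\kappa+3/s$. By Markov's inequality, the average of their variables $R$ exceeds $2sC$ with probability $O(\log s/s)$.

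**Step 1: removing the mean.** Choose a hyperplane $V_0$ of $\ker K_F$ and a hyperplane $V_1$ of the range of $K_F$, both orthogonal to $\mathbf 1$. Let $N=n-2$. Take an orthonormal eigenbasis $\psi_1,\dots,\psi_N$ for the compression of $K_F$ to $V_0\oplus V_1$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. The first $q-1$ vectors span $V_0$. Define

$$w_i=\langle\psi_i,z\rangle^2=\langle\psi_i,x\rangle^2,\qquad w_0=\|\Pi z\|^2-\sum_{i=1}^{q-1}w_i\ge0.$$

Let $\Sigma=uI+vK_F$ with $u,v>0$, and let $b_i=u+v\lambda_i$. The matrix $\Sigma$ is block diagonal on the kernel and the range, and $\Sigma\succeq uI$. Taking the Schur complement of $V_1$ in the range block gives

$$\det\Sigma\ge u^2\prod_{i=1}^Nb_i,\qquad z^T\Sigma^{-1}z\ge\frac{w_0}u+\sum_{i=1}^N\frac{w_i}{b_i}.$$

The left side of (9) equals $\sup_\Sigma[n-z^T\Sigma^{-1}z-\log\det\Sigma]$. It is therefore at most

$$n-\|x\|^2+R_0+\sup_{u,v>0}\big[J(b)-w_0/u-2\log u\big],\tag{10}$$

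where $R_0=\|x\|^2-\sum_{i=1}^Nw_i\ge0$ has mean $2$.

**Step 2: bounding the fluctuations.** Bai and Silverstein (1998, Lemma 2.7) show that, for i.i.d. standardized $x_i$ and symmetric $M$,

$$\mathbb E(x^TMx-\operatorname{tr}M)^4\lesssim(\mathbb Ex_1^4\operatorname{tr}M^2)^2+\mathbb Ex_1^8\operatorname{tr}M^4.$$

Here $\mathbb Ex_1^4\le C$ and $\mathbb Ex_1^8\le C^3$. Taking $M=\sum_if_i\psi_i\psi_i^T$, we obtain for $k\ge C$

$$\mathbb E\langle\xi,f\rangle^4\lesssim C^2k^2\quad\text{if }\|f\|_\infty\le1\text{ and }\|f\|^2\le k.\tag{11}$$

Give $U_k$ the norm $\max(\|f\|_\infty,\|f\|/\sqrt k)$, and choose a basis of maximal determinant in its unit ball. By Cramer's rule, every vector in the ball has coefficients in $[-1,1]$. Since $\dim U_k\le2$, (11) gives $\mathbb ET_k^4\lesssim C^2k^2$.

Let $M_k$ be the maximum of $|\xi(S)|$ over end segments whose length is $\min(k,N)$ or a smaller multiple of $\lceil\varepsilon k/4\rceil$. There are $O(1)$ such segments, so $\mathbb EM_k^4\lesssim C^2k^2$. Because $\xi_i\ge-1$, comparison with the two neighboring lengths gives

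$$|\xi(S)|\le M_k+\varepsilon k/4\quad\text{for every end segment with }|S|\le k.\tag{12}$$

With $\mathcal K=\{C,2C,4C,\dots\}$, it follows that $Z\le C+\sum_{k\in\mathcal K}(M_k-\varepsilon k/4)_+$.

Apply Lemma 6 with the smallest $k\in\mathcal K$ such that $k\ge4\|d\|^2$. Since $k\le C+8\|d\|^2$ and $32\varepsilon<\frac15$, we get

$$J(b)\le H(b)+R_1,\qquad R_1=C+5Z+\sum_{k\in\mathcal K}(T_k-\varepsilon k)_+.$$

The inequality $(X-a)_+\le X^4/a^3$ for $a>0$ gives $\mathbb ER_1\lesssim C+\sum_{k\in\mathcal K}C^2/k\lesssim C$.

**Step 3: small noise variances.** Put $W_j=w_0+\dots+w_j$. Direct integration shows that

$$-w_0/u-2\log u\le2\log2+\int_0^{1/2}\mathbf 1\{u<t\}(2t-w_0)\,\frac{dt}{t^2}.$$

The set $\{i:b_i<t\}$ is empty for $t\le u$. For $t>u$ it equals $\{1,\dots,j\}$ with $j\ge q-1$. Therefore

$$H(b)-w_0/u-2\log u\le2\log2+\int_0^{1/2}\max_{q-1\le j\le N}\big((j+2)t-W_j\big)_+\frac{dt}{t^2}.\tag{13}$$

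Let $k_*$ be the largest value of $j+2$, with $j$ in this range, for which $W_j<(j+2)/2$. Put $R_2=k_*\log(k_*/\tau^2)$. If there is no such $j$, the integral vanishes and we put $k_*=R_2=0$.

When $\|\Pi y\|\ge\tau/2$, every $W_j$ in (13) is at least $\|\Pi z\|^2\ge\tau^2$. The maximum is then at most $(k_*t-\tau^2)_+$, so the integral is at most $R_2$.

It remains to bound $\mathbb ER_2$. Suppose that $k\ge q$ and $k\le k_*<2k$. Then $\xi(\{1,\dots,k_*-2\})<2-k/2$. For $k\ge9$, (12) implies $M_{2k}\ge k/4$. Hence

$$\mathbb P(k\le k_*<2k)\lesssim C^2/k^2,$$

and this bound is trivial for $k<9$. Summing over $k=q,2q,4q,\dots$ and using (8), we obtain

$$\mathbb ER_2\lesssim\frac{C^2}q\log\frac{2q}{\tau^2}\le\frac{C^2}q\Big(\frac{10q}C+6\log s\Big)\lesssim C\log s.$$

By (10), inequality (9) holds with $R=R_0+R_1+R_2+2\log2$. ∎

## Appendix E. Proofs of the Corollaries

**Corollary 2.** Proportional nonzero Gram matrices give the same covariances. If $K_G$ is singular and $K_G=uI+vK_F$ with $u,v\ge0$, then $u=0$. The same holds with $F$ and $G$ exchanged. In the nonproportional case, neither model is therefore a noisy copy of the other, and Theorem 1(ii) applies in both directions. ∎

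**Corollary 4.** If $1\le q<C$, the blank inputs of a lookup model always miss a class, so its score is always infinite.

If $C\le q<n$, then $\kappa(q,C)<1$, so by Theorem 3(i) every model of that rank has a finite score on some labeling. This labeling uses all classes, since an empty class scores infinity. If $q\in\{0,n\}$, every labeling that uses all classes has a finite score. In both cases, the model with the single feature $Y^{(1)}$ scores infinity by (1) and wins. ∎

**Corollary 5.** By Theorem 3, the supremum lies between $\kappa(q,C)$ and $\kappa(q,C)+o(1)$. In the stated regime, $\kappa(q,C)\to1-\exp(-e^{-a})$ (Erdős and Rényi, 1961). ∎
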